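# AN INTEGRAL TEST FOR THE STEP SIZE OF PRIMAL-DUAL INTERIOR-POINT METHODS FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Sun and de Sampaio applied the search direction $v^{-q}-v$ to convex quadratic programming (QP), with a step size based on a lower estimate of the distance to the boundary. We study step sizes computed from that distance itself. The method resets its target at every iteration and takes the step $\tau(s)s$, where $s$ is the maximal feasible step, capped by a constant, and $\tau$ is continuous and nondecreasing. For every $q\ge1$ we prove a dichotomy governed by $\int_0^1\tau(s)^2\,ds/s$. If the integral is finite, and the cap is small enough in terms of the parameters and the centrality of the starting point, the method converges on every convex QP with an explicit iteration bound. If the integral is infinite and $\tau(s)\ge c_0\sqrt s$, then for every cap the method cycles on some strictly convex QP. In particular, $\tau(s)=(2+\log\frac1s)^{-p}$ with a small cap gives the bound $O(n^{\frac{q+1}{2q}}\log^pn\,\log\frac1\varepsilon)$ when $p>\frac12$, and admits cycles when $0<p\le\frac12$.

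AMS Mathematics Subject Classification: 65K05, 90C20, 90C51

*Key words and phrases:* Convex quadratic programming, interior-point method, ratio test, polynomial complexity, cycling

## 1. Introduction

We are concerned with the convex quadratic program

$$\text{(P)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$

and its dual

$$\text{(D)}\qquad \max\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\},$$

where $x\in\mathbb R^n$. Peng, Roos and Terlaky [11] showed that the scaled direction $v^{-q}-v$ improves the complexity of large-update methods for linear programming (LP). Many related directions followed [1]. Liu, Sun and de Sampaio [7] state the bound $O(n^{\frac{q+1}{2q}}\log\frac n\varepsilon)$ for QP when $q\ge3$. They identify the inequality $\Delta x^T\Delta z\ge0$, which replaces orthogonality, as the main difficulty. They leave the full range $q\ge1$ and the implementation for later work.

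The step in [7] is, up to constant factors, a lower estimate of the maximal feasible step $\alpha_{\max}$. Other analyses choose the step by means of a proximity function or a neighborhood [1, 4, 11]. Implementations usually compute $\alpha_{\max}$ and take a fraction of it [10]. This raises the question of which functions of $\alpha_{\max}$ are valid step sizes for QP.

The closest earlier work we know is that of Kojima, Megiddo and Mizuno [5]. For LP and $q=1$ they gave convergent and polynomial rules that use only the distances to the boundary, and the study of such rules originates with them. Those are sufficient conditions. For primal affine scaling, fractions up to $2/3$ are safe [12] and $0.999$ is not [8]. Failures are also known for a corrector method [2] and for affine scaling in semidefinite programming [9].

We give a necessary and sufficient condition. Let the fraction be a continuous nondecreasing function $\tau(s)\ge c_0\sqrt s$ of the capped distance $s$, and let the target be reset at each iteration. Then the following holds for every $q\ge1$. A sufficiently small cap, independent of the dimension, makes the method converge on all convex QPs from starting points of any given centrality if and only if

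$$I(\tau):=\int_0^1\frac{\tau(s)^2}{s}\,ds<\infty .$$

In that case the method is polynomial. Otherwise it can cycle. For $q=1$ the cycles come from the loss of orthogonality, since on an LP every step decreases the gap.

The integral arises as follows. The small products $x_iz_i$ of one order of magnitude can be made to hold a share of about $\tau^2$ of $\|v^{-q}-v\|^2$, and no more. These shares add up over the orders of magnitude. When their sum is large, one long step turns it into an increase of the gap through $\Delta x^T\Delta z$.

Section 2 describes the method, and Section 3 collects technical lemmas. Section 4 bounds the iterates when $I(\tau)<\infty$. Section 5 builds a loop of feasible steps when $I(\tau)=\infty$. Section 6 proves the two main theorems, and Section 7 concludes.

Products and powers of vectors are componentwise, $e$ is the all-one vector, and $r_+=\max\{r,0\}$. A superscript $+$ marks the value after a step.

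## 2. Statement of the problem

We assume that $Q$ is symmetric positive semidefinite, that $A$ has full row rank, and that a strictly feasible triple $(x,y,z)$ is given. Fix $q\ge1$ and $\theta\in(0,1)$, and put

$$w=xz,\quad \mu=\frac{x^Tz}{n},\quad t=(1-\theta)\mu,\quad v=\sqrt{w/t},\quad \gamma=\frac{q+1}2,\quad a_i=\Big(\frac t{w_i}\Big)^{\gamma}.$$

The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=tv(v^{-q}-v). \tag{1}$$

For $q=1$ this is the classical Newton direction. It satisfies

$$\frac{\Delta x_i}{x_i}+\frac{\Delta z_i}{z_i}=a_i-1,\qquad \Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0. \tag{2}$$

We call $\Delta x_i/x_i$ and $\Delta z_i/z_i$ the *rates*. Let $\alpha_{\max}\in(0,\infty]$ be the supremum of the steps that keep $x$ and $z$ nonnegative.

Throughout, $\tau:(0,1]\to(0,1)$ is continuous and nondecreasing, and $\varphi(s)=s\tau(s)$.

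**Primal-dual algorithm**

> **Input:** $q$, $\theta$, $\tau$, a cap $\bar s\in(0,1]$, and a strictly feasible $(x,y,z)$.
> **repeat**
>   $t:=(1-\theta)x^Tz/n$;
>   solve (1) and compute $\alpha_{\max}$;
>   $\alpha:=\varphi(\min\{\alpha_{\max},\bar s\})$;
>   $(x,y,z):=(x,y,z)+\alpha(\Delta x,\Delta y,\Delta z)$.

Unlike the algorithm of [7], this one has no inner loop and evaluates no proximity measure. We call a strictly feasible point *$\rho$-centered* if $\min_iw_i\ge\rho\mu$.

## 3. Technical results

Our examples use repeated variables, a device known from [3], and we record the repetitions as weights.

A *system* consists of positive rational weights $f_1,\dots,f_n$ and an $n$-dimensional affine space of pairs $(x,z)\in\mathbb R^{2n}$ on whose direction space the form $\sum f_i\Delta x_i\Delta z_i$ is positive definite. In the weighted variables $X=\sqrt f\,x$ and $Z=\sqrt f\,z$, the space has the form $Z=MX+r$ with $M$ positive definite, though not necessarily symmetric.

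For a system we put $\mu=\sum f_iw_i/\sum f_i$ and define $t$ and $a$ as before. The search direction is the unique direction in the space that satisfies the first equation of (2).

**Lemma 1.** ([6]) *If $M$ is positive definite, then for each $m>0$ there is exactly one $(X,Z)>0$ with $Z=MX+r$ and $XZ=m$. It depends smoothly on $(m,M,r)$.*

A positive point of a system is therefore determined by $w$.

**Lemma 2.** *Every run of the algorithm on a system is reproduced on a problem (P) with $Q$ positive definite, with the same products (repeated), the same $\mu$ and the same $\alpha_{\max}$. Periodic runs give periodic runs.*

*Proof.* Scale the weights to be integers and make $f_i$ copies of index $i$. Let the $i$th column of $E$ have entries $f_i^{-1/2}$ on these copies and zeros elsewhere. Then $\tilde x=EX$ and $\tilde z=EZ$ consist of copies of the $x_i$ and $z_i$. They satisfy $\tilde z=\tilde M\tilde x+Er$, where $\tilde M=EME^T+I-EE^T$ is positive definite. Take

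$$A=(-\tilde M\ \ I),\qquad b=Er,\qquad c=0,\qquad Q=\begin{pmatrix}0&I\\ I&0\end{pmatrix}+\kappa A^TA .$$

The first summand of $Q$ is positive definite on $\ker A$, so $Q$ is positive definite for large $\kappa$. The primal point $(\tilde x,\tilde z)$ with $y=\kappa b$ has dual slack $(\tilde z,\tilde x)$. The copied direction, with $\Delta y=0$, solves (1). □

**Lemma 3.** *Suppose that $I(\tau)=\infty$ and $\tau(s)\ge c_0\sqrt s$ with $c_0>0$. Then there are numbers $\beta_k>0$ such that*

$$\beta_k\le\tau(2^{-k}),\qquad \tfrac23\beta_k\le\beta_{k+1}\le\beta_k,\qquad \sum_k\beta_k^2=\infty .$$

*Proof.* Put $\beta_k=\inf_{j\ge0}(3/2)^j\tau(2^{-k-j})$. The first two properties are immediate. The terms with $j\ge6k$ are at least $c_0$, because $(9/8)^3>\sqrt2$. Hence $\beta_k\ge\min\{c_0,\tau(2^{-7k})\}$. Since $\tau$ is monotone and $I(\tau)=\infty$, the squares of these numbers have infinite sum. □

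The next lemma will let us prescribe the outcome of the ratio test. Take indices modulo $T$ and let $\sigma_k\in(0,1)$. For $y,y'\in\mathbb R^T$ define

$$(y*y')_k=y_ky'_{k+1}+y_{k+1}y'_k-(2-\sigma_k)y_ky'_k,\qquad By=e*y. \tag{3}$$

**Lemma 4.** *Let $V\subseteq\mathbb R^T$ be a subspace of dimension $d\ge4$ that contains $e$. Suppose that $y*y\in BV$ for all $y\in V$, and that for each $l\ne0$ some $y\in V$ has $y_l\ne y_0$. Then $V=\mathbb R^T$.*

*Proof.* Since $(By)_k=y_{k+1}-(1-\sigma_k)y_k$, the matrix $B$ is invertible and all entries of $B^{-1}$ are positive. Write $(\delta y)_k=y_{k+1}-y_k$. For $y\in V$ we have

$$\hat y:=B^{-1}(y*y)=y^2-B^{-1}(\delta y)^2\in V. \tag{4}$$

Let $\Phi_k(y)=(y*y)_k=2y_kg_k$, where $g_k=y_{k+1}-(1-\sigma_k/2)y_k$.

Consider a form $\sum_{k=i}^{j-1}\lambda_k\Phi_k$ in independent variables $y_i,\dots,y_j$. Its maximal blocks of consecutive nonzero coefficients involve disjoint variables. A block of length $1$ has rank $2$. A block of length $2$ has determinant $\lambda_k\lambda_{k+1}^2(2-\sigma_k)\ne0$, so it has rank $3$. A block of length $m$ is an unreduced tridiagonal matrix of order $m+1$, so it has rank at least $m$.

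It follows that no nonzero form of this kind vanishes on a hyperplane containing $e$. Such a form would have rank at most $2$, hence would be a multiple of one $\Phi_k$, whereas $\Phi_k(e)=\sigma_k\ne0$.

Assume now that $d<T$. Let $y_i,\dots,y_j$ be a shortest run of coordinates that is linearly dependent on $V$. Then $j-i\le d$, and the restriction of $V$ to this run is a hyperplane. Let $u\in\mathbb R^T$ be its normal, extended by zeros, and put $\lambda=B^{-T}u$. On $V$ we have $\sum\lambda_k\Phi_k(y)=u^T\hat y=0$.

For $k$ outside the run, $\lambda_{k-1}=(1-\sigma_k)\lambda_k$. Thus $\lambda_j,\dots,\lambda_{i+T-1}$ either all vanish or all have the same strict sign. The first case was excluded above. In the second case, if $y\in V$ vanishes on the run, then (4) gives $\sum_{k=j}^{i+T-1}\lambda_k(\delta y)_k^2=0$, and so $y=0$. Hence $j-i=d$, and any $d$ consecutive coordinates are independent on $V$.

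Since $\dim BV=d$, some nonzero form $\sum_{k=0}^d\lambda_k\Phi_k$ vanishes on $V$. As a form in $d+2$ variables it vanishes on a subspace of codimension $2$, so its rank is at most $4$. The statement about hyperplanes gives $\lambda_0\lambda_d\ne0$. A single block would have rank at least $d+1\ge5$. Therefore only $\lambda_0$ and $\lambda_d$ are nonzero, and $y_0g_0$ is proportional to $y_dg_d$ on $V$.

By hypothesis, and because $e\in V$, the functional $y_d$ is not proportional to $y_0$. It is therefore proportional to $g_0$, and evaluation at $e$ gives $g_0=\sigma_0y_d/2$. Consequently, on $V$,

$$(By)_0=\tfrac12\sigma_0(y_0+y_d),\qquad \Phi_0(y)=\sigma_0y_0y_d .$$

Applying the first identity to $\hat y$ gives $\hat y_0+\hat y_d=2y_0y_d$. By (4), $(y_0-y_d)^2$ is then a combination of all the $(\delta y)_k^2$ with positive coefficients. So $y_0=y_d$ forces $y$ to be constant. This gives $d\le2$, a contradiction. □

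## 4. Bounds for $v$ and the step size

Suppose that $I(\tau)<\infty$, so that $\tau(s)\to0$ as $s\to0$, and let the start be $\rho$-centered. Put $\kappa=\theta/5$. For the analysis we attach a number $r$ to each iterate. It starts at $1/\rho$ and is updated by

$$r^+=\max\{1,\ r/(1+\kappa\alpha/2)\}.$$

Define $\ell=t/r$, $u=w/\ell=rv^2$ and $g=r^\gamma\ge1$. Then $a_i=gu_i^{-\gamma}$.

**Lemma 5.** *There is $s_0>0$, depending only on $\tau,q,\theta,\rho$, such that for $\bar s\le s_0$ every iteration satisfies*

$$v_i^2\ge\rho(2n)^{-1/q},\qquad \alpha_{\max}\ge c\,n^{-\frac{q+1}{2q}},\qquad \frac{\mu^+}{\mu}\le1+\alpha\big((1-3\kappa)g-1\big), \tag{5}$$

*where $c>0$ depends only on $q,\theta,\rho$.*

*Proof.* Put $C_1=2\rho^{-2\gamma}+1/(\rho(1-\theta))$ and $\tilde\tau(\omega)=\tau(\min\{\bar s,\omega^\gamma\})$. Define $\lambda>1$ by $\lambda^\gamma=(1-\kappa)/(1-2\kappa)$, so that $\lambda^\gamma<2$. Choose $s_0$ such that $\bar s\le s_0$ implies

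$$\tau(\bar s)\le\frac\kappa4,\qquad \bar sC_1\le\kappa,\qquad \lambda(1-\tau(\bar s))^2\ge1+\bar sC_1, \tag{6}$$

$$\frac{C_1}{\kappa^2}\Big(q\,\tau(\bar s)^2+q(q+1)\int_0^1\tilde\tau(\omega)^2\frac{d\omega}\omega\Big)\le\kappa. \tag{7}$$

Condition (7) can be met by dominated convergence, since $I(\tau)<\infty$. We prove by induction that

$$D(\omega):=\sum_i(\omega-u_i)_+\le\frac{C_1}{\kappa^2}\,n\,\omega^{q+1}\tilde\tau(\omega)^2\qquad(0<\omega\le1). \tag{8}$$

At the start $u\ge e$, so $D=0$.

*Consequences of (8).* Taylor's formula and (7) give

$$\sum_i(u_i^{-q}-1)_+=qD(1)+q(q+1)\int_0^1D(\omega)\,\omega^{-q-2}d\omega\le\kappa n .$$

Hence $\sum u_i^{-q}$ and $\sum u_i^{1-\gamma}$ are at most $(1+\kappa)n$. In particular $u_i\ge(2n)^{-1/q}$, which is the first bound in (5). Since $\sum u_i=nr/(1-\theta)$, we also have

$$\sum_iu_i(a_i-1)^2\le g^2\sum_iu_i^{-q}+\sum_iu_i\le C_1n .$$

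Let $\delta_i=\Delta x_i\Delta z_i/\ell$. By (2), $\delta_i\le u_i(a_i-1)^2/4$ and $\sum\delta_i\ge0$. Therefore

$$\sum_i(-\delta_i)_+\le\sum_i(\delta_i)_+\le\frac{C_1n}4,\qquad \sum_iu_i\Big[\Big(\frac{\Delta x_i}{x_i}\Big)^2+\Big(\frac{\Delta z_i}{z_i}\Big)^2\Big]\le C_1n. \tag{9}$$

The last inequality bounds every rate by $\sqrt{C_1n}\,(2n)^{1/(2q)}$ in absolute value. This is the second bound in (5). Next,

$$w_i^+/\ell=u_i\big(1+\alpha(a_i-1)\big)+\alpha^2\delta_i. \tag{10}$$

Summing over $i$ gives $\mu^+/\mu\le1+\alpha((1-\theta)(1+\kappa)g-1)+\alpha^2C_1/4$. With (6) this is the third bound. It also follows that

$$\ell^+/\ell\le\Lambda:=1+\alpha\big((1-2\kappa)g-1\big),\qquad \tfrac12\le\Lambda\le1+\bar sC_1 .$$

*The induction step.* Write $s=\min\{\alpha_{\max},\bar s\}$ and $\tau=\tau(s)$, and fix $\omega\le1$. No variable loses more than the fraction $\tau$ of its value. By (6), an index with $u_i>\lambda\omega$ therefore has $u_i^+\ge\omega$ and can be ignored.

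If $u_i\le\lambda\omega$, then $(1-2\kappa)g\le(1-\kappa)a_i$ and $a_i\ge\omega^{-\gamma}/2$. From (10) we obtain

$$u_i^+\ge u_i+(\alpha\kappa a_iu_i+\alpha^2\delta_i)/\Lambda. \tag{11}$$

The relative changes of $x_i$ and $z_i$ are at least $-\tau$, and their sum is at most $\alpha a_i$. Thus $-\alpha^2\delta_i\le u_i\tau(\tau+\alpha a_i)$.

If $\alpha\kappa\omega^{-\gamma}\ge4\tau^2$, these inequalities give $u_i^+\ge u_i$ for all the indices in question. Then $D(\omega)$ does not increase.

Otherwise $s=\alpha/\tau<4\tau\omega^\gamma/\kappa\le\omega^\gamma$, and so $\tau\le\tilde\tau(\omega)$. Put $\chi=\alpha\kappa\omega^{-\gamma}/\Lambda\le1$. For $u_i\le\omega$ we have $a_iu_i\ge\omega^{1-\gamma}\ge\omega^{-\gamma}(\omega-u_i)$. By (9) and (11),

$$D^+(\omega)\le(1-\chi)D(\omega)+\frac{\alpha^2C_1n}{4\Lambda}\le(1-\chi)D(\omega)+\chi\,\frac{C_1}{\kappa^2}\,n\,\omega^{q+1}\tau^2 .$$

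So (8) is preserved in both cases. □

## 5. Effect of a sequence of damped steps on the duality gap

Call a step of length $\alpha$ *admissible* if $0<\alpha<\varphi(\min\{\alpha_{\max},\bar s\})$. In this section we choose admissible steps freely. In Section 6 we add variables that force the algorithm to take them.

**Proposition 1.** *Let $\tau$ be as in Lemma 3 and let $\bar s\le1/(2+2\gamma)$. There are weights, an integer $T$ and a compact convex set $\Sigma$ with the following property. To each $w\in\Sigma$ belong a system with these weights and step lengths $\alpha_0,\dots,\alpha_{T-1}$, all continuous in $w$. The $T$ steps starting from the products $w$ are admissible and end with products in the interior of $\Sigma$. Moreover:*

*(a) $w\ge e$ and $\mu<3$ on $\Sigma$, $t>(1-\theta)/10$ at all iterates, and $\sum\alpha_k\ge2$;*

*(b) one pair, with index $0$, has $x_0=z_0$ identically, and $\alpha_k(1+\gamma a_0)<\frac12$ at each step;*

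*(c) among the first $T$ iterates, four are affinely independent and one differs from all the others.*

The proof occupies this section. Besides steps we use the *flow* of the search direction, which we discretize at the end. By (2) the flow is

$$\dot w_i=w_i(a_i-1),\qquad\text{equivalently}\qquad (w_i^\gamma)^{\displaystyle\cdot}=\gamma(t^\gamma-w_i^\gamma). \tag{12}$$

A step of length $\alpha$ counts as duration $\alpha$.

The constants $c,C,c_1,c_2,C_2$ depend only on $q$ and $\theta$. The other parameters are fixed in the order $k_0,\phi,K,u,W,i_0,i_1,\eta$. Of these, $\phi,u,\eta$ are sufficiently small and the rest sufficiently large, given the earlier ones.

### 5.1. The system

The system has a *clock*, which supplies a steadily moving signal, and *reservoirs*, whose products are driven down to different orders of magnitude. It also has *switches* of negligible weight, which turn the clock signal into piecewise linear inputs for the reservoirs.

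Put $h_k=2^{-k}$ and $d_k=h_k/\beta_k$, so that $\frac12d_k\le d_{k+1}\le\frac34d_k$. For $j\in J=\{k_0,\dots,K\}$ and $k_0\le k\le j$ define

$$\pi_j=\beta_j^2\Big/\sum_{i\in J}\beta_i^2,\qquad m_{jk}=h_jh_k+\pi_jh_k^2,\qquad m_{j,j+1}=m_{jj}.$$

Then $m_{jk}/4\le m_{j,k+1}\le m_{jk}$ and $\sum_{j\ge k}m_{jk}\le3h_k^2$.

We define a continuous piecewise linear map $G:\mathbb R\to\mathbb R^J$. It is constant for $L\le0$. Then come the stages $k=k_0,\dots,K$, and after their end $L_*$ it is constant again.

Stage $k$ consists of $2\lceil C_2/\beta_k\rceil$ segments of length $3h_k$, where $C_2\ge4$. On these segments each $G_j$ with $j\ge k$ alternately rises from $\sqrt{m_{jk}}$ to $2\sqrt{m_{jk}}$ and falls back. The last fall ends at $\sqrt{m_{j,k+1}}$. The $G_j$ with $j<k$ stay constant. All slope vectors have norm less than $1$, and $L_*\le Cd_{k_0}\le\frac14$.

Number the segments $1,\dots,N$, including the two unbounded ones. Let $g_l$ be the slope on segment $l$. Let $\ell_l$ be its length for $1<l<N$, and put $\ell_1=0$. The affine space has the parameters $L_1,\dots,L_N$, $X_j$ $(j\in J)$ and $Y$. On it we put

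$$L=\sum_lL_l,\qquad \xi=1-L,\qquad G=G(0)+\sum_lg_lL_l,\qquad B_l=\sum_{i<l}\big(2-\tfrac12g_i^Tg_l\big)(\ell_i-L_i).$$

The pairs, in weighted variables, are as follows.

| pair | $(X,Z)$ | weight |
|---|---|---|
| clock $0$ | $(\xi,\ \xi)$ | $1$ |
| reservoir $j\in J$ | $(X_j,\ X_j+G_j)$ | $f_j$ |
| switch $l$, $1<l<N$ | $(B_l,\ L_l)$ | $\eta^4$ |
| switch $\mathrm I$ | $(B_N,\ L_N-Y)$ | $\eta^4$ |
| switch $\mathrm{II}$ | $(B_N+\eta^4Y+\eta^3\psi,\ Y)$ | $\eta^4$ |

Here $\eta$ is rational, and $f_j$ is a rational number between $\frac12\phi h_j^2d_j^{-1/\gamma}$ and $\phi h_j^2d_j^{-1/\gamma}$. Since $h_j\le d_j\le1$, we have $\sum_Jf_j\le\phi$.

The function $\psi$ is affine in the $L_l$ and $X_j$. It will be chosen from a compact family in Lemma 9. We write $P_j=2X_j+G_j$, which equals $(G_j^2+4f_jw_j)^{1/2}$ at positive points.

The form $\sum\Delta X_i\Delta Z_i$ equals

$$\sum_l\big(1-\tfrac14\|g_l\|^2\big)\Delta L_l^2+\sum_{j}\big(\Delta X_j+\tfrac12\Delta G_j\big)^2+\big(\eta^2\Delta Y+\tfrac12\eta\Delta\psi\big)^2-\tfrac14\eta^2\Delta\psi^2 .$$

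It is positive definite for small $\eta>0$, so we have a system.

**Lemma 6.** *Consider a compact set of positive vectors $w$ on which $L=1-\sqrt{w_0}$ is interior to segment $p$. As $\eta\to0$, we have $L_l\to\ell_l$ for $l<p$ and $L_l\to0$ for $l>p$. If $p=N$, assume that $\psi\ne0$ at these limiting values. Then the rates converge uniformly. After interchanging $x_i$ and $z_i$ where needed, their limits are*

$$\frac{\Delta x_i}{x_i}=\lambda_i(a_i-1)-\zeta_i,\qquad \frac{\Delta z_i}{z_i}=(1-\lambda_i)(a_i-1)+\zeta_i,\qquad 0\le\lambda_i\le1. \tag{13}$$

*For the clock $\zeta_0=0$, and for a reservoir $\zeta_j=\dot G_j/P_j$. For a switch $\lambda_i=1$ and $\zeta_i=\dot S_i/S_i$, where $S_l=L_l$ for $l\le p$, $S_l=B_l$ for $l>p$, and*

$$(S_{\mathrm I},S_{\mathrm{II}})=\begin{cases}(B_N,B_N)&\text{if }p<N,\\ (-\psi,L_N)&\text{if }p=N,\ \psi<0,\\ (L_N,\psi)&\text{if }p=N,\ \psi>0.\end{cases}$$

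*Proof.* Eliminate $X_j=(P_j-G_j)/2$. The remaining equations are $\sum L_l=1-\sqrt{w_0}$ and $X_iZ_i=\eta^4w_i$ for the switches. If $p=N$, put $B_N=\eta^3B'$. The last two equations then become

$$B'(L_N-Y)=\eta w_{\mathrm I},\qquad (B'+\eta Y+\psi)Y=\eta w_{\mathrm{II}} .$$

At $\eta=0$ there is a solution in which each switch has one factor equal to $S_i>0$ and the other equal to zero. The equations that set these other factors to zero, together with the equation for $\sum L_l$, form a nonsingular triangular system.

By the implicit function theorem the solution extends smoothly in $(w,\eta)$. It is positive for $\eta>0$, so it is the point of Lemma 1. The search direction is its derivative along (12). This gives one rate of each switch, and (2) gives the other.

For a reservoir, (2) and $\Delta Z_j-\Delta X_j=\dot G_j$ give (13) with $\lambda_j=Z_j/P_j$. For the clock, $\lambda_0=\frac12$. □

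Until the last part of this section we work in the limit $\eta=0$. A flow is then given by (12), and a step multiplies $w_i$ by $(1+\alpha\Delta x_i/x_i)(1+\alpha\Delta z_i/z_i)$ with the rates (13). The switches do not affect $\mu$, the clock or the reservoirs. With $R=\sum_Jf_jw_j$, define

$$\Sigma=\{w\ge e:\ w_0\le2,\ \ R\le\tfrac12h_{k_0}^2,\ \ w_i\le W\text{ for every switch }i\}.$$

### 5.2. The descent

In the first part of the loop, the *descent*, $L$ increases to at most $L_*+h_K\le\frac12$. As long as $R\le\theta/8$, we have

$$\frac{1-\theta}8\le t\le2,\qquad a_0\le1-\frac\theta2,\qquad \frac\theta8\le\dot L=\frac{\xi(1-a_0)}2\le1. \tag{14}$$

A *standard step of order $k\ge k_0$* has length $c_1h_k\beta_k$, with $c_1\le\frac1{12}$ small. It must be taken at a point where all $|\zeta_i|\le3/(2h_k)$, and it must follow a flow of duration at least $h_k\beta_k/2$.

**Lemma 7.** *Under (14), standard steps are admissible. Over any sequence of flows and standard steps of total duration $d$,*

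$$w_i^{\rm new}\le\Pi_i\,w_i^{\rm old}+Cd^{1/\gamma},\qquad \Pi_i=\prod_{\rm steps}\big(1-\tfrac14\alpha^2\zeta_i^2\big). \tag{15}$$

*Proof.* By (13) the rates are at least $-1-|\zeta_i|\ge-2/h_k$. Hence $\alpha_{\max}\ge h_{k+1}$. Also $h_{k+1}\le\bar s$ and $\varphi(h_{k+1})\ge h_k\beta_k/3$, so the step is admissible.

By (12) the preceding flow leaves $w_i^\gamma\ge ch_k\beta_k$. Thus $\alpha a_i\le1$ when $c_1$ is small, and (13) gives

$$w_i^+/w_i\le(1+\alpha a_i)^2-\alpha^2\zeta_i^2\le(1+\alpha a_i)^2\big(1-\tfrac14\alpha^2\zeta_i^2\big).$$

Since $a_iw_i^\gamma=t^\gamma$, it follows that $(w_i^+)^\gamma\le(1-\frac14\alpha^2\zeta_i^2)^\gamma w_i^\gamma+C\alpha$. In a flow, $w_i^\gamma$ grows at rate at most $C$. Add these estimates and take the $\gamma$th root. □

The descent lasts at most $8/\theta$. So (15) gives $R\le\frac12h_{k_0}^2+C\phi\le h_{k_0}^2<\theta/8$, and (14) persists throughout.

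Up to $L=L_*$ we follow the flow, with the following interruptions. In each rising segment of stage $k$ we take a step of order $k$ at each of the distances $h_k(1+i\beta_k)$, $0\le i\le1/\beta_k$, from the left end. These points lie in the middle third of the segment, where $|\zeta_i|\le1/h_k$ for all pairs. A step advances $L$ by at most $h_k\beta_k/12$. Hence all these steps are standard.

**Lemma 8.** *For each start in $\Sigma$ there is $J'\subseteq J$ with $\sum_{J'}\pi_j\ge\frac14$ such that, from $L=L_*$ to the end of the descent,*

$$f_jw_j\le3h_j^2,\qquad a_j\ge2\qquad(j\in J').$$

*Proof.* Call $j$ good if initially $f_jw_j\le\pi_jh_{k_0}^2$. Since $R\le\frac12h_{k_0}^2$ on $\Sigma$, the good indices have $\sum\pi_j\ge\frac12$.

Suppose that $f_jw_j\le m_{jk}$ at the beginning of a stage $k\le j$. This holds for good $j$ and $k=k_0$. The rest of the descent lasts at most $Cd_k$, and

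$$Cf_jd_k^{1/\gamma}\le C\phi\,h_j^2\,2^{j-k}\le m_{jk}/8 .$$

By (15), $f_jw_j\le\frac98m_{jk}$ from then on.

In stage $k$ we therefore have $P_j\le3\sqrt{m_{jk}}$, and each step has $\alpha\zeta_j\ge c\,c_1\beta_k$. The stage contains at least $C_2/\beta_k^2$ steps, so $\Pi_j\le\frac18$ for large $C_2$. At the end of the stage, $f_jw_j\le m_{jk}/4\le m_{j,k+1}$.

By induction, a good $j$ satisfies $f_jw_j\le\frac98m_{jj}\le3h_j^2$ from stage $j$ on. Then

$$w_j\le6d_j^{1/\gamma}/\phi, \tag{16}$$

so $a_j\ge2$ once $j$ exceeds a bound independent of $K$. As $\sum\beta_j^2=\infty$, the indices below this bound have $\sum\pi_j\le\frac14$ for large $K$. □

The reservoirs are now ready for a long step. However, $L_N$ is small and grows at a speed of order one, so the switch that carries it could block that step. The next lemma removes this obstacle.

**Lemma 9.** *The function $\psi$ and the remainder of the descent can be chosen, continuously in the starting point, so that at the end all rates are at least $-1$. The last flow has a duration bounded below independently of $W$.*

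*Proof.* Follow the flow in the last segment and regard $P=(P_j)$ as a function of $L$. We first show that $P''(L_*)\ne0$.

Since $G$ is constant there, $\dot P_j=2f_jw_j(a_j-1)/P_j$. The same formula holds for the clock with $2\xi$ in place of $P_j$. Take the reservoir $j$ with the largest $a_j$, so that $a_j\ge2$. Differentiation gives

$$\frac{\ddot P_j}{\dot P_j}-\frac{\ddot\xi}{\dot\xi}=\gamma\Big(\frac{a_j}{a_j-1}+\frac{a_0}{1-a_0}\Big)\frac{\dot t}t-(\gamma-1)(a_j-a_0)-\frac{\dot P_j}{P_j}+\frac{\dot\xi}\xi .$$

The last two terms are negative. If $\gamma=1$, then $\dot t/t=-\theta$. If $\gamma>1$, then $\dot t/t\le4Ra_j$ and $a_j-a_0\ge a_j/2$, while $R\le h_{k_0}^2$ is small. In both cases the right side is negative, and hence $P_j''(L_*)\ne0$.

Put $\nu=P''(L_*)/\|P''(L_*)\|^2$ and $\chi(L)=\nu^TP(L)$. By compactness there is $u\le h_K/2$, independent of $W$ and of the start, such that $\frac12\le\chi''\le2$ on $[L_*,L_*+2u]$. With $\bar L=L_*+u$ and a small constant $c_2\le\frac18$, define the affine function

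$$\psi=(c_2u)^2-\big[\nu^TP-\chi(\bar L)-\chi'(\bar L)(L-\bar L)\big].$$

This definition is not circular, since for $\eta=0$ the function $\psi$ plays no role before the last segment.

Along the flow, $\psi$ is strictly concave in $L$ and has a positive maximum at $\bar L$. It has a simple zero in $[\bar L-2c_2u,\bar L-c_2u]$. Let $\dot\psi_0>0$ be its time derivative at this zero.

We now insert a step of order $i$ when $\psi=-h_i\dot\psi_0$, for $i=i_0,\dots,i_1$. Afterwards we follow the flow until $\dot\psi=0$.

For the clock and the reservoirs, the inserted steps are Euler steps of a smooth differential equation, of total length $O(h_{i_0})$. As $i_0\to\infty$, their effect therefore tends to zero, uniformly in $i_1$ and in the start. For large $i_0$ this has three consequences.

- At the inserted steps, $\frac23\le\dot\psi/\dot\psi_0\le\frac32$. Thus $\frac23\le h_i|\zeta_{\mathrm I}|\le\frac32$. Also $|\zeta_{\mathrm{II}}|\le2/u$, and the other $\zeta$'s vanish. The steps are standard.
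- The stopping point is unique and continuous in the start. It has $\psi>0$ and $u/2\le L_N\le2u$.
- The time from the first inserted step to the stopping point is at most $Cc_2u$. The last flow lasts at least $c_2u/2$.

Since $\sum\beta_i^2=\infty$, the product $\Pi_{\mathrm I}$ over the inserted steps tends to zero as $i_1\to\infty$. For large $i_1$, (15) gives $w_{\mathrm I}^\gamma\le Cc_2u$ at the stopping point. For small $c_2$ it follows that $a_{\mathrm I}\ge2/u\ge\dot L/L_N$.

The rates of switch I are then $\dot L/L_N>0$ and $a_{\mathrm I}-1-\dot L/L_N\ge-1$. Every other pair has $\zeta_i=0$, so its rates are at least $-1$ as well. □

### 5.3. The long step and the return

**Lemma 10.** *One more admissible step, followed by a flow of duration at least $2$, leads to the interior of $\Sigma$.*

*Proof.* By Lemma 9 the step $\alpha_*=\varphi(\bar s)/2$ is admissible. Let $w^*$ be the resulting products and $\mu_*$ their weighted mean.

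For $j\in J'$ we have $P_j^2\le14h_j^2$. Lemma 8 and (16) give

$$\Delta X_j=\Delta Z_j=\frac{f_jw_j(a_j-1)}{P_j}\ge\frac{f_jt^\gamma w_j^{1-\gamma}}{2P_j}\ge c'\frac{h_j}{d_j}=c'\beta_j,$$

where $c'>0$ is independent of $K$. Hence

$$\mu_*\ge\tfrac18(c'\alpha_*)^2\sum_{j\in J}\beta_j^2\longrightarrow\infty\qquad(K\to\infty). \tag{17}$$

Also $w_0^*\le1$. For a switch, $w_i^*\le w_i(1+a_i)^2$, and $w_i\le W+C$ by (15). The last flow of the descent bounds $w_i$ from below independently of $W$. Therefore $w_i^*\le W+C'$ with $C'$ independent of $W$.

Now follow the flow for time $\sigma$. By (12), $w_i^\gamma=e^{-\gamma\sigma}(w_i^*)^\gamma+U^\gamma$, where $U(0)=0$ and $(U^\gamma)^{\displaystyle\cdot}=\gamma(t^\gamma-U^\gamma)$. Thus

$$U\le w_i\le U+e^{-\sigma}w_i^*,\qquad U\le\mu\le U+e^{-\sigma}\mu_*. \tag{18}$$

In particular $U\le\mu_*/\theta$, and the flow exists for all time.

Jensen's inequality gives $\dot\mu\ge((1-\theta)^\gamma-1)\mu$. Hence there is $\sigma_1\ge2$, independent of $K$, such that $e^{-\sigma}\mu_*\le\phi\mu$ for $\sigma\ge\sigma_1$. From then on $U\ge(1-\phi)\mu$. As $\phi<\theta$, every $w_i$ then decreases exponentially.

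By (17) we may assume that $\mu\ge e^{-\sigma_1}\mu_*>4$ on $[0,\sigma_1]$. Then $w_0>2$ at time $\sigma_1$. We stop at the unique later time at which $w_0=\frac32$. This time is continuous in the start.

At that time (18) gives $1<U\le\frac32$ and $\mu\le2$. It also gives $R\le6\phi<\frac12h_{k_0}^2$. Every switch has $w_i\le\frac32+e^{-2}(W+C')<W$ for large $W$. So $w$ is interior to $\Sigma$. □

*Proof of Proposition 1.* Keep the durations and step lengths just constructed, as functions of the start. Admissibility and ending in the interior of $\Sigma$ are open conditions. By (12), Lemma 6 and compactness, they persist for a small rational $\eta>0$.

Fix this $\eta$, and replace each flow by a large fixed number of equal steps. Euler's method converges uniformly, and $\alpha_{\max}$ is bounded below on compact sets of positive points. Hence all steps are admissible and the end point is still interior. Properties (a) and (b) follow from (14), the bound on $\bar s$, and the smallness of the new steps.

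For (c), take step points in four successive rising segments. At these points, the constant $1$ and the variables $L_l/\ell_l$ of the three falling segments between them form a matrix close to a triangular matrix of ones. So the four points are affinely independent.

Finally, consider the point of the first standard step, where $w_0<1$ and $\mu<3$. During the descent $w_0$ decreases strictly. After the long step, every iterate has $\mu>3$ or $w_0>1$. Hence this point occurs only once. □

## 6. Complexity analysis and cycling

**Theorem 1.** *Let $I(\tau)<\infty$, $q\ge1$, $\theta\in(0,1)$ and $\rho\in(0,1]$, and let $\bar s\le s_0(\tau,q,\theta,\rho)$ as in Lemma 5. On every convex QP, and from every $\rho$-centered start, the algorithm reduces the duality gap by the factor $\varepsilon\le\frac12$ within*

$$C\,\frac{n^{\frac{q+1}{2q}}}{\tau\big(c\,n^{-\frac{q+1}{2q}}\big)}\,\log\frac1\varepsilon$$

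*iterations. Here $c,C>0$ depend only on $q,\theta,\rho,\bar s$.*

*Proof.* By Lemma 5, every step is at least $\varphi(cn^{-(q+1)/(2q)})$, where we take $c\le\bar s$. The steps taken while $r>1$ have bounded total length. By (5), $\mu$ grows by at most a bounded factor during them. Afterwards $g=1$ and $\mu^+\le(1-3\kappa\alpha)\mu$. So a total step length of $O(\log\frac1\varepsilon)$ suffices. □

**Theorem 2.** *Let $I(\tau)=\infty$ and $\tau(s)\ge c_0\sqrt s$ for some $c_0>0$, and let $\theta\in(0,1)$. There is $\rho>0$, depending only on $\theta$ and $\tau(1)$, with the following property. For every $q\ge1$ and every cap $\bar s$, there are a problem (P) with $Q$ positive definite and a $\rho$-centered start from which the iterates are periodic. On this orbit $\alpha_{\max}<\bar s$, so the cap is never active.*

*Proof.* Put $\kappa_0=-\log(1-\tau(1))$. Because of the last assertion, we may decrease $\bar s$. We assume $\bar s\le\min\{(2+2\gamma)^{-1},(4+4\kappa_0)^{-2}\}$ and apply Proposition 1.

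We shall add pairs of small weight that force the steps $\alpha_k$. Since they change $\mu$ slightly, we allow the perturbed targets $t_k=(1-\theta)\mu_k+\nu_k$. Write

$$\omega=(w,\nu)\in\Omega=\Sigma\times[-\nu_0,\nu_0]^T .$$

For small $\nu_0$ the conclusions of Proposition 1 hold on all of $\Omega$. Call $\omega$ *closed* if its run ends at $w$. The set $\Omega_0$ of closed $\omega$ with $\nu=0$ is compact, and it is nonempty by Brouwer's theorem.

Let $s_k=\varphi^{-1}(\alpha_k)<\bar s$ and $\tau_k=\alpha_k/s_k$. By admissibility, every existing variable loses less than the fraction $\tau_k$ in step $k$. It suffices to arrange that no new variable loses more than $\tau_k$ and that one loses exactly $\tau_k$. Then $\alpha_{\max}=s_k$, and the algorithm takes the step $\alpha_k$.

From now on subscripts denote iterations. A new pair has to satisfy

$$z_kx_{k+1}+x_kz_{k+1}=F_k(x_kz_k),\qquad F_k(m)=(2-\alpha_k)m+\alpha_kt_k^\gamma m^{1-\gamma}. \tag{19}$$

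*Step 1: pairs whose trajectories span $\mathbb R^T$.* For $x=p-y$ and $z=p+y$, equation (19) reads

$$2(p_kp_{k+1}-y_ky_{k+1})=F_k(p_k^2-y_k^2). \tag{20}$$

For $\omega\in\Omega_0$, the clock sequence $p=\xi$ is a periodic solution with $y=0$. Use (3) with $\sigma_k=\alpha_k(1+(\gamma-1)(t_k/\xi_k^2)^\gamma)$, so that $F_k'(\xi_k^2)=2-\sigma_k$. By (b), $\sigma_k\in(0,1)$.

The linearization of (20) in $p$ is $p'\mapsto2\,\xi*p'$. Its kernel consists of the periodic solutions of $p'_{k+1}=(2-\sigma_k-r_k)p'_k$, where $r_k=\xi_{k+1}/\xi_k$. By (b) these multipliers are positive. Their product equals $\prod r_k(2-\sigma_k-r_k)<1$. So the linearization is invertible.

Hence (20) has a periodic solution $p(\omega,y)$ near $\xi$, for $\omega$ in a compact neighborhood $\Omega_1$ of $\Omega_0$ and $y$ in a fixed small ball. It is continuous in $\omega$ and smooth in $y$. We choose these neighborhoods so small that the new pair is positive, has initial product at least $\frac12$, and loses less than the fraction $\tau_k$ in step $k$.

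A *source* is such a pair whose input $y$ is a fixed linear combination of $e$, the trajectories of the old variables, and the sequences $p$ of finitely many earlier sources. The coefficients must be small enough for $y$ to stay in the ball on all of $\Omega_1$.

Fix $\omega\in\Omega_0$. Let $V$ be the span of $e$, the old trajectories and the sequences $p$ of all sources. For $y\in V$ and small $\epsilon$ we have $p(\omega,\epsilon y)\in V$. Expanding (20) gives

$$p(\omega,\epsilon y)=\xi+\epsilon^2p'+o(\epsilon^2),\qquad 2\,\xi*p'=y*y .$$

Thus $p'\in V$ and $y*y\in\xi*V$. Polarization gives $BV\subseteq\xi*V$, and the two spaces have the same dimension, so they are equal. By (c), Lemma 4 applies after a shift of the indices, and $V=\mathbb R^T$.

Spanning is an open condition. By compactness, one finite list of sources gives a spanning family for all $\omega$ in a compact neighborhood $\Omega_2\subseteq\Omega_1$ of $\Omega_0$.

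*Step 2: pairs that determine the ratio test.* For each $j\in\{0,\dots,T-1\}$ we define a *blocker*. Its periodic sequence $z$ has $z_0=1$ and ratios $r_k=z_{k+1}/z_k$ given by

$$r_j=1-\tau_j,\qquad r_k=e^{\kappa_j'\alpha_k}\quad(k\ne j),$$

where $\kappa'_j$ is chosen so that $\prod r_k=1$. By (a), $0<\kappa_j'\le\kappa_0$. For $k\ne j$ we have $r_k\le1+2\kappa_j'\alpha_k$. The choice of $\bar s$ therefore gives

$$2-r_k-\alpha_k\ge1-\tau_k,\qquad \prod_kr_k(2-r_k)\ge\Pi_0:=\tfrac12\big(1-\tau(1)^2\big).$$

Given $x_0>0$, equation (19) determines $x_1,\dots,x_T$. By the first inequality, $x_{k+1}\ge(1-\tau_k)x_k$. The products $m_k=x_kz_k$ satisfy

$$m_{k+1}=r_k\big(2-r_k+\alpha_k((t_k/m_k)^\gamma-1)\big)m_k\ \ge\ \tfrac12r_k(2-r_k)m_k .$$

We claim that $m_0\mapsto m_T$ maps a fixed interval $[m_-,m_+]$ into itself. Put $M=1+2/\Pi_0$, $m_*=(1-\theta)/(10M)$ and $m_-=\Pi_0m_*/2$. If $m_k\le m_*$, then

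$$m_{k+1}\ge r_k(2-r_k)(1+\alpha_k/\Pi_0)\,m_k .$$

If this is the case for all $k<T$, then $m_T\ge m_0$. Otherwise, starting from the last $k<T$ with $m_k>m_*$, we get $m_T\ge m_-$.

For the upper bound, note that the $m_k$ are bounded below when $m_0\ge m_-$. Hence $m_{k+1}\le(1-\alpha_k/2)^2m_k+C''$, with $C''$ uniform on $\Omega$. A large $m_+$ proves the claim.

*Step 3: closing the orbit.* Let $\omega\in\Omega_2$. By Step 1, the sequence $(z_k-x_k)_{k<T}$ of each blocker is a linear combination of the spanning family, with uniformly bounded coefficients.

We adjoin first the sources and then the blockers. Each comes with an equation $z-x=H$, where $H$ is the corresponding affine function of the earlier variables. A pair of weight $f$ adds

$$f\big(\Delta x+\tfrac12\Delta H\big)^2-\tfrac14f\,\Delta H^2$$

to the quadratic form. So the form remains positive definite if the successive rational weights are small enough. They can be chosen independently of $\omega$ and of the blockers' initial products.

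By compactness there is $\nu_*\in(0,\nu_0]$ such that every closed $\omega$ with $\|\nu\|_\infty\le\nu_*$ lies in $\Omega_2$. Let $\mu_k'$ be the weighted mean in the enlarged system, and put $\nu_k'=(1-\theta)(\mu_k'-\mu_k)$. For small weights, $\|\nu'\|_\infty\le\nu_*$ and $\mu_0'\le4$ whenever $\omega\in\Omega_2$.

By Tietze's theorem, extend $\nu'$ continuously, with the same bound, to

$$\Sigma\times[-\nu_*,\nu_*]^T\times[m_-,m_+]^T .$$

Map each point of this set to the final products of the old pairs, the vector $\nu'$, and the final products of the blockers. By Brouwer's theorem this map has a fixed point.

At the fixed point $\omega$ is closed, so it lies in $\Omega_2$. All pairs are periodic, and $t_k=(1-\theta)\mu_k'$. By (19), the increment in step $k$ is $\alpha_k$ times the search direction of the enlarged system. The $k$th blocker makes $\alpha_{\max}=s_k$. Hence this is a periodic run of the algorithm.

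Its start is $\rho$-centered with $\rho=m_-/4$. Lemma 2 transfers the run to a strictly convex QP. □

**Corollary 1.** *Let $\tau(s)\ge c_0\sqrt s$, $q\ge1$ and $\theta\in(0,1)$. The following are equivalent.*

*(i) $I(\tau)<\infty$.*

*(ii) For each $\rho\in(0,1]$ there is a cap for which the gap tends to zero on every convex QP from every $\rho$-centered start.*

*(iii) For each $\rho\in(0,1]$ there is a cap for which, on all these instances, the gap is reduced by the factor $\varepsilon$ in a number of iterations polynomial in $n$ and $\log\frac1\varepsilon$.*

*Proof.* Theorem 1 and the lower bound on $\tau$ show that (i) implies (iii). Condition (i) also implies (ii), since the proof of Theorem 1 gives linear convergence. If (i) fails, Theorem 2 contradicts both (ii) and (iii). □

For $\tau(s)=(2+\log\frac1s)^{-p}$ with $p>\frac12$, Theorem 1 gives $O(n^{\frac{q+1}{2q}}\log^pn\,\log\frac1\varepsilon)$ iterations. For $0<p\le\frac12$, Theorem 2 applies. Since the cap is inactive on the cycle, Theorem 2 also covers the rule $\alpha=\min\{1,\tau\alpha_{\max}\}$ for every constant $\tau\in(0,1)$.

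## 7. Conclusion

Among continuous nondecreasing fractions with $\tau(s)\ge c_0\sqrt s$, the finiteness of $\int_0^1\tau(s)^2ds/s$ separates polynomial complexity, with a small cap, from cycling on convex QP. The threshold is the same for the Newton direction and for every direction $v^{-q}-v$ with $q>1$. On the convergent side, the ratio test alone attains the exponent $\frac{q+1}{2q}$ for all $q\ge1$, up to a logarithmic factor.

The cap in Theorem 1 depends on the centrality of the start. The examples in Theorem 2 have real data and very large dimension, and we do not claim that their cycles attract nearby points. We have also not determined the threshold for methods that keep the target fixed during an inner loop.

## References

1. Y. Q. Bai, M. El Ghami, and C. Roos. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. *SIAM Journal on Optimization*, 15:101–128, 2004.
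2. C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Applied Numerical Mathematics*, 59:1110–1119, 2009.
3. A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113:1–14, 2008.
4. J. Gondzio. Convergence analysis of an inexact feasible interior point method for convex quadratic programming. *SIAM Journal on Optimization*, 23:1510–1527, 2013.
5. M. Kojima, N. Megiddo, and S. Mizuno. Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. *Mathematical Programming*, 59:1–21, 1993.
6. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, 1991.
7. Z. Liu, W. Sun, and R. J. B. de Sampaio. Polynomial complexity of primal-dual interior-point methods for convex quadratic programming. *Journal of Applied Mathematics & Informatics*, 27:567–579, 2009.
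8. W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.
9. M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24:149–175, 1999.
10. J. Nocedal and S. J. Wright. *Numerical Optimization*, second edition. Springer, 2006.
11. J. Peng, C. Roos, and T. Terlaky. Self-regular functions and new search directions for linear and semidefinite optimization. *Mathematical Programming*, 93:129–171, 2002.
12. T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.
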